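# Voting behind a Noisy Veil of Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two factions must both consent to a project while public evidence accumulates on which of them it benefits. Ginzburg (2024) shows that, when all evidence is conclusive, a costlier project can be more likely to pass. That argument needs a belief that moves in one direction. I let the log-odds follow a Lévy process, which allows Brownian noise and inconclusive news in both directions. I find the exact cost threshold above which the project can pass at only one belief, and all pure Markov equilibria with pivotal voting above it. With Brownian noise these form a continuum, but frequent Poisson meetings select one, in closed form. In the selected equilibrium and above the threshold, a higher cost raises the approval probability for some prior if and only if two indices of the cost of waiting differ. The increase is monotone when the prior lies on the appropriate side of the approval belief and news satisfies a tail condition. In particular, for priors of at least one half, Ginzburg's U-shaped approval probability survives Brownian noise of any size in the selected equilibrium.

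## 1 Introduction

Evidence on who gains from a joint decision usually comes in small pieces. Suppose two cities are considering a shared airport link, which will draw business to one of them. A relocation announcement by a large employer would settle which one. In the meantime, the councils observe land prices, traffic counts and consultants' reports. Some of these favour one city and some the other, so each council can hope that next month's evidence will look better for it.

Ginzburg (2024) studies such a decision when the announcement is the only source of information. The main result is that the probability of approval first falls and then rises with the project's cost. The proof uses the fact that, until the announcement, the belief moves steadily against one faction. That faction has no reason to wait, and the game reduces to a stopping problem for its opponent. The paper observes that this reasoning generally breaks down for non-monotone beliefs.

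This paper keeps the payoffs and the voting rule, and adds a Brownian signal and inconclusive news of arbitrary strength and direction. Both factions may now want to wait. There are three main results.

First, for every such information process, two numbers $\phi_a$ and $\phi_b$ determine the equilibria at high costs. They measure how much each faction loses by waiting for a slightly better belief. Approval is confined to a single belief exactly when the cost is at least
$$\bar c=\frac{1}{1+\sqrt{(1+1/\phi_a)(1+1/\phi_b)}}.$$
Above this threshold the equilibrium is unique if there is no Brownian signal. Otherwise there is a continuum of equilibria.

Second, this multiplicity disappears in the limit of a game with discrete votes. Suppose the committee meets at Poisson times and the cost is at least $\bar c$. As meetings become frequent, *all* pure Markov equilibria converge to the same one. With a Brownian signal, its approval belief maximises a weighted product of the factions' payoffs.

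Third, in this equilibrium a costlier project above the threshold is more likely to pass, for some prior, if and only if $\phi_a\neq\phi_b$. Label the factions so that $\phi_a>\phi_b$, and let the prior exceed the approval belief. If news favouring $B$ has a log-convex tail, the approval probability is strictly increasing above $\bar c$. If, moreover, all inconclusive news favours $A$ and type $a$ is revealed at least as fast as type $b$, it is strictly decreasing below $\bar c$. This last case allows Brownian noise of any size. It contains Ginzburg's Proposition 1, apart from the boundary cases $c=\frac12$ and $r=\lambda_b=0$.

### 1.1 Related literature

The closest paper is Ginzburg (2024), from which I take the payoffs, the equilibrium notion and the question. It follows work on uncertainty about winners and losers by Fernandez and Rodrik (1991) and Ginzburg and Guerra (2019).

Strulovici (2010), Chan et al. (2018) and Anesi and Safronov (2023) study committees that vote on how long to learn. Zhou (2023) characterises Markov equilibria of general collective sampling games by concavification, for continuous beliefs or conclusive Poisson signals. My payoffs are more special than Zhou's. In return, I allow inconclusive jumps, select among equilibria and obtain comparative statics in the cost. Learning from Lévy processes appears in the bandit model of Cohen and Solan (2013).

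The emergence of a Nash product as frictions vanish is familiar from Binmore, Rubinstein and Wolinsky (1986). Wilson (2001) and Compte and Jehiel (2010) obtain it when a group accepts or rejects independent random proposals. Here the proposal is the current belief, so successive proposals are highly correlated. The resulting weight on the Nash product drives the effect of the cost.

Several tools are borrowed. Stopping at Poisson times goes back to Dupuis and Wang (2002), and monotone existence arguments for stopping games to Mamer (1987). Lin and Yao (2019) use log-concavity to obtain threshold stopping rules. The connection between a Gaussian component and the behaviour of hitting probabilities near zero is classical (Millar, 1973; Rogers, 1984), and I prove the version I need. The other results on Lévy processes that I use are stated in the Appendix.

## 2 Model

Factions $A$ and $B$ decide on a project of unknown type $\theta\in\{a,b\}$. Approval needs both votes and ends the game. It costs each faction $c\in(0,\frac12)$, and pays $1$ to $A$ if $\theta=a$ and to $B$ if $\theta=b$. Permanent rejection pays zero. The discount rate is $r\ge0$, and the prior probability of type $a$ is $p_0\in(0,1)$.

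There are three public sources of information, independent given the type.

- A *conclusive signal* reveals type $\theta$ at rate $\lambda_\theta\ge0$, after which the losing faction blocks the project. I assume $r+\lambda_a>0$ and $r+\lambda_b>0$.
- A *Brownian signal* has unit variance, with drift $\sigma\ge0$ under type $a$ and zero under type $b$.
- *Inconclusive news* with log-likelihood ratio $z\ne0$ arrives with intensity $\Pi(dz)$ under type $b$ and $e^z\Pi(dz)$ under type $a$. Thus $z>0$ favours $A$. I assume $\int(e^{z/2}-1)^2\,\Pi(dz)<\infty$, which allows infinitely many small news items.

Let $X_t$ be the log-odds of type $a$ if no conclusive signal has arrived, with $X_0=x_0:=\ln\frac{p_0}{1-p_0}$. Under type $b$, $X$ is a Lévy process with generator
$$\mathcal Lf=\frac{\sigma^2}{2}(f''-f')-(\lambda_a-\lambda_b)f'+\int\big[f(\cdot+z)-f-(e^z-1)f'\big]\Pi(dz).\tag{1}$$
Its law up to time $t$ under type $a$ has density $e^{X_t-X_0+(\lambda_a-\lambda_b)t}$ with respect to its law under type $b$. Ginzburg's model is the case $\sigma=0$, $\Pi=0$.

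Write $E_x$ and $E_x^a$ for expectations under types $b$ and $a$ when $X_0=x$. Quantities evaluated at a stopping time are set to zero when that time is infinite. Let
$$q=r+\lambda_b,\qquad\kappa=\ln\frac{1-c}{c},\qquad g_A(x)=(1-c)e^x-c,\qquad g_B(x)=1-c-ce^x.$$
Suppose the project passes at a stopping time $\tau$ unless a conclusive signal comes first. By the change of measure above, faction $i$'s payoff and the probability of approval are, respectively,
$$(1-p_0)E_{x_0}\big[e^{-q\tau}g_i(X_\tau)\big]\qquad\text{and}\qquad(1-p_0)E_{x_0}\big[e^{-\lambda_b\tau}(1+e^{X_\tau})\big].\tag{2}$$
Both $g_A$ and $g_B$ are nonnegative exactly on $[-\kappa,\kappa]$, which corresponds to beliefs in $[c,1-c]$.

I consider pure Markov strategies, summarised by a closed set $S$ of log-odds at which both factions vote in favour. As in Ginzburg (2024), a faction votes in favour if and only if immediate approval is at least as good as any delay. The length of the delay may depend on the evidence. Formally, let
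$$W_i(x)=\sup_\tau E_x\big[e^{-q\tau}g_i(X_\tau)\big],$$
where $\tau$ ranges over stopping times with $X_\tau\in S$ whenever $\tau<\infty$. Faction $i$ *supports* the project at $x$ if $g_i(x)\ge W_i(x)$. The set $S$ is an *equilibrium* if it consists exactly of the points at which both factions support the project.

Some results use one of two further conditions.

**(L)** The tail $z\mapsto\Pi((-\infty,-z))$ is log-convex on $(0,\infty)$, or is identically zero.

**(O)** $\Pi((-\infty,0))=0$ and $\lambda_a\ge\lambda_b$, with $\lambda_a>\lambda_b$ if $\Pi=0$.

Condition (L) holds, for example, if the strength of news favouring $B$ is a mixture of exponentials. Condition (O) implies (L). Neither restricts $\sigma$ or the distribution of news favouring $A$.

## 3 Results

### 3.1 Equilibrium

Let $T_y=\inf\{t\ge0:X_t=y\}$, and define
$$\phi_a=\lim_{y\downarrow0}\frac{-\ln E^a_0\big[e^{-(r+\lambda_a)T_y}\big]}{y},\qquad\phi_b=\lim_{y\downarrow0}\frac{-\ln E_0\big[e^{-(r+\lambda_b)T_{-y}}\big]}{y}.$$
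Thus $\phi_\theta$ is the proportional loss that the eventual winner suffers, per unit of log-odds, by waiting for a slightly more favourable belief.

**Lemma 1.** *The limits $\phi_a,\phi_b$ exist in $(0,\infty]$.*

*(a) Both are finite if and only if $\sigma>0$.*

*(b) Suppose $\sigma=0$, $\Pi$ is finite, and signals arrive faster under type $a$, that is, $\lambda_a+\int e^z\Pi(dz)>\lambda_b+\Pi(\mathbb R)$. Then $\phi_b<\phi_a=\infty$.*

*(c) Under (O), $\phi_b<\phi_a$, and $\phi_b$ is the positive root of $\psi(\zeta)=r+\lambda_b$, where*
$$\psi(\zeta)=\frac{\sigma^2}{2}\zeta(\zeta+1)+(\lambda_a-\lambda_b)\zeta+\int\big[e^{-\zeta z}-1+\zeta(e^z-1)\big]\Pi(dz).$$
*If also $\sigma>0$, then*
$$\phi_a-\phi_b=\frac{2}{\sigma^2}\Big[\lambda_a-\lambda_b+\int\big(e^z-1-ze^{-\phi_bz}\big)\Pi(dz)\Big].$$

With the convention $1/\infty=0$, put
$$x_A=-\kappa+\ln(1+1/\phi_a),\qquad x_B=\kappa-\ln(1+1/\phi_b).$$
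Below $x_A$, faction $A$ prefers to wait for a slightly higher belief. Above $x_B$, faction $B$ prefers to wait for a slightly lower one. The inequality $x_B\le x_A$ is equivalent to $c\ge\bar c$, with $\bar c$ as defined in the Introduction.

**Lemma 2.** *(a) If $c\ge\bar c$, the equilibria are exactly the singletons $\{s\}$ with*
$$\max\{x_B,-\kappa\}\le s\le\min\{x_A,\kappa\}.$$

*(b) If $c<\bar c$, no singleton is an equilibrium.*

*(c) If $c<\bar c$ and (O) holds, an equilibrium exists. Every equilibrium has largest element $x_B$, and contains all $x$ with $\underline x\le x\le x_B$, where $\underline x:=\ln\frac{r+\lambda_b}{r+\lambda_a}-x_B$.*

If both indices are infinite, then $\bar c=\frac12$ and there is no high-cost range. With finite $\Pi$, Lemma 1 shows that this requires both $\sigma=0$ and equal total arrival rates under the two types. **From now on, assume that $\bar c<\frac12$, and label the factions so that $\phi_b\le\phi_a$.** In particular, $\phi_b<\infty$.

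If $\sigma=0$, then $x_A=-\kappa$. Hence for $c\ge\bar c$ the unique equilibrium approves the project at belief $c$, even if news moves the belief in both directions.

If $\sigma>0$ and $c>\bar c$, there is a continuum of equilibria. When $c$ is near $\frac12$, approval at belief $c$ and approval at belief $1-c$ are both equilibria. These beliefs respond to the cost in opposite ways, so comparative statics require a selection.

### 3.2 Frequent meetings

Suppose that votes are taken only at meetings, which arrive independently of everything else at Poisson rate $\mu$. For a Borel set $S\subseteq[-\kappa,\kappa]$, let $\tau$ be the first future meeting at which $X\in S$. The value of rejecting the project today is $C_i(x)=E_x[e^{-q\tau}g_i(X_\tau)]$. Call $S$ a *$\mu$-equilibrium* if
$$S=\{x:\ g_A(x)\ge C_A(x)\text{ and }g_B(x)\ge C_B(x)\}.$$
The set $S$ is not required to be an interval.

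For $c\ge\bar c$, define $p^*=\frac12$ if $\phi_a=\phi_b$, and otherwise
$$p^*=\frac12+v-\sqrt{\Big(\frac12-c\Big)^2+v^2},\qquad\text{where }v=\frac{c(1-c)}{\phi_a-\phi_b}.\tag{3}$$
Let $x^*$ be the log-odds of $p^*$. If $\sigma=0$, then $v=0$ and $p^*=c$.

**Proposition 1.** *Let $c\ge\bar c$. A $\mu$-equilibrium exists for every $\mu>0$. If $\mu_n\to\infty$ and $S_n$ is any $\mu_n$-equilibrium, then*
$$\sup_{x\in S_n}|x-x^*|\to0.$$
*The set $\{x^*\}$ is an equilibrium of the game with continuous voting. If $p_0\ne p^*$, the approval probabilities under $S_n$ converge to the approval probability in this equilibrium.*

To see what determines the limit, note that $A$ is indifferent at the bottom of the approval set, and $B$ at the top. The product of their gains from agreement therefore starts and ends at zero, so its derivative integrates to zero. When $\sigma>0$, this identity becomes in the limit the first-order condition for maximising
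$$\frac{(p-c)(1-c-p)}{p(1-p)}\Big(\frac{1-p}{p}\Big)^{\phi_a-\phi_b}.$$
This is the product of the factions' payoffs, with a weight that tilts the outcome towards the faction for which waiting is cheaper.

### 3.3 Project cost and approval chance

For $c\ge\bar c$, let $Q(c)$ be the approval probability in the equilibrium $\{x^*\}$.

For $c<\bar c$ under (O), set $x^*=x_B$ and let $p^*$ be the corresponding belief. In this case let $Q(c)$ be the approval probability in any equilibrium. It is the same in all of them for the priors considered below.

The following is the main result.

**Proposition 2.** *(a) If $\phi_a=\phi_b$, then for every prior $Q$ is constant on $[\bar c,\frac12)$.*

*(b) If $\phi_a>\phi_b$, then $p^*$ increases strictly to $\frac12$ on $[\bar c,\frac12)$. Whenever $c\ge\bar c$ and $p^*(c)<p_0\le\frac12$,*
$$Q(c)<1=\sup_{c<c'<1/2}Q(c').$$

*(c) If $\phi_a>\phi_b$ and (L) holds, then for every prior $Q$ is strictly increasing on $\{c\ge\bar c:p^*(c)<p_0\}$.*

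*(d) If (O) holds, the conclusion of (c) holds, and $Q$ is strictly decreasing on $\{c\le\bar c:p^*(c)<p_0\}$. Moreover, $Q(c)=1$ if $c<\bar c$ and $\underline x\le x_0\le x_B$, and in particular if $\frac12\le p_0\le p^*(c)$.*

Parts (a) and (b) need no condition on the distribution of news. Together they show that, in the high-cost range, a costlier project is more likely to pass for some prior exactly when $\phi_a\neq\phi_b$.

The mechanism is as follows. The faction that waits more cheaply pulls the approval belief away from $\frac12$. A higher cost leaves less surplus to divide, so this faction obtains a smaller concession. The belief then has less far to travel, and is less likely to be carried off to certainty on the way.

By Proposition 1, the ranking in (c) also holds before the limit. Take any two costs in that range. For all sufficiently large $\mu$, every $\mu$-equilibrium at the higher cost has a greater approval probability than every $\mu$-equilibrium at the lower cost.

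In Ginzburg's model, $\phi_a=\infty$ and $\phi_b=(r+\lambda_b)/(\lambda_a-\lambda_b)$. Then $\underline x=-\kappa$ and
$$\bar c=\frac{\sqrt{r+\lambda_b}}{\sqrt{r+\lambda_a}+\sqrt{r+\lambda_b}},$$
so part (d) reduces to Proposition 1 of that paper. Adding noise to that model gives the following.

**Corollary 1.** *Let $\Pi=0$, $\lambda_a>\lambda_b$ and $p_0\ge\frac12$. For every $\sigma\ge0$ there is $c_0\in(0,\bar c)$ such that $Q$ equals one on $(0,c_0]$, is strictly decreasing on $(c_0,\bar c]$, and is strictly increasing on $[\bar c,\frac12)$. In (3), $v=\sigma^2c(1-c)/[2(\lambda_a-\lambda_b)]$.*

For illustration, take the parameters of Ginzburg's Figure 1, namely $r=1$, $\lambda_a=35$, $\lambda_b=3$ and $p_0=0.6$, and add noise with $\sigma^2=22$. Then $\phi_a=3$, $\phi_b=\frac1{11}$, $c_0=\frac1{19}$ and $\bar c=\frac15$. The approval probability falls from one to about $0.48$ at $\bar c$, and then rises to about $0.78$.

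### 3.4 The role of the tail condition

Condition (L) cannot simply be dropped from Proposition 2(c). Let $\sigma=0$, $r=1$, $\lambda_b=0$ and $\lambda_a=2-e^{-1}$, and let $\Pi$ be a unit mass at $-1$. Under type $b$, $X_t=x_0-t-N_t$, where $N$ is a Poisson process of rate one. Hence $\phi_b=2$ and $\phi_a=\infty$, and $x^*=-\kappa$ for $c\ge\bar c$.

If $y=x_0-x^*\in(1,2)$, the process can reach $x^*$ with no jump or with one jump. By (2),
$$Q=(1-p_0)(1+e^{x^*})\,e^{-y}\,[1+e(y-1)],\qquad\frac{d\ln Q}{dx^*}=c+1-\frac{e}{1+e(y-1)}.$$
The derivative is negative for $y\in(1,\frac54)$. There, a higher cost lowers the approval probability, because it makes a jump over the approval belief more likely.

In this example the belief is monotone until the type is revealed. So monotonicity of the belief is not sufficient for $Q$ to increase above $\bar c$, and by Corollary 1 it is not necessary.

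## 4 Discussion and Conclusions

The advantage of costly projects does not depend on one faction having nothing to gain from information. Both factions may value waiting, provided that they value it unequally. A higher cost then limits the concession that the stronger faction can extract.

The analysis has three limits. With a Brownian signal, the comparative statics above $\bar c$ concern the equilibrium selected by frequent Poisson meetings. Below $\bar c$, I have solved the game only under (O), and the case of inconclusive news in both directions remains open. Finally, I have not extended Ginzburg's result on deadlines, since a deadline makes both factions' stopping problems non-stationary.

## Appendix

**Notation and known results.** For $\rho\ge0$, let $h_\rho(y)=E_y[e^{-\rho T_0}]$, and write $h=h_q$. For $\rho>0$, let $U_\rho(dy)=\int_0^\infty e^{-\rho t}P_0(X_t\in dy)\,dt$. Let $M_\rho$ and $I_\rho$ be the supremum and infimum of $X$, started at zero, up to an independent exponential time of rate $\rho$. I use the following facts.

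**(F1)** Let $\rho>0$. If $h_\rho>0$ on a set of positive Lebesgue measure, then $U_\rho(dy)=\omega_\rho h_\rho(-y)\,dy$ for a constant $\omega_\rho\in(0,\infty)$. If $U_\rho$ has a bounded continuous density $u$, then $h_\rho(y)=u(-y)/u(0)$ for all $y$ (Bertoin, 1996, Theorem II.16, Corollary II.18 and Theorem II.19).

**(F2)** The measure $\rho U_\rho$ is the law of the sum of independent copies of $M_\rho$ and $I_\rho$. If $X$ is neither compound Poisson nor nondecreasing, the law of $-I_\rho$ is proportional to the potential measure of a killed subordinator (Bertoin, 1996, Chapter VI). The Lévy tail of this subordinator at $z$ is proportional to $E[\Pi((-\infty,-z-M_\rho))]$. This is Vigon's identity with killing, obtained by integrating Corollary 6 of Doney and Kyprianou (2006) against $e^{-\rho t}$.

**(F3)** If a killed subordinator has a log-convex or zero Lévy tail, its potential measure has a nonincreasing density on $(0,\infty)$ (Schilling, Song and Vondraček, 2012, Chapter 11).

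**(F4)** Suppose $X$ has no downward jumps and is not nondecreasing. Let $\Phi(\rho)$ be the largest root of $\psi(\zeta)=\rho$, where $\psi(\zeta)=\ln E_0[e^{-\zeta X_1}]$. Then $h_\rho(y)=e^{-\Phi(\rho)y}$ for $y\ge0$. For $\rho>0$, $-I_\rho$ is exponential with rate $\Phi(\rho)$. If also $\sigma>0$, the continuous density of $U_\rho$ equals $1/\psi'(\Phi(\rho))$ at zero (Kyprianou, 2014, Theorem 3.12 and Corollary 8.9).

**(F5)** Consider optimal stopping of $X$ with discount rate $q$, where $E_0[e^{X_1}]<e^q$, and let $k>0$. For the reward $(e^x-k)^+$, stopping at once is optimal if $e^x\ge kE[e^{M_q}]$. For the reward $(k-e^x)^+$, it is optimal if $e^x\le kE[e^{I_q}]$ (Mordecki, 2002). The moment condition holds here because $r+\lambda_a>0$.

The model is symmetric. Under type $a$, the process $-X$ has a generator of the form (1), with $\lambda_a$ and $\lambda_b$ exchanged and $\Pi$ replaced by the reflection of $e^z\Pi(dz)$. This relabelling exchanges $\phi_a$ with $\phi_b$, and $x_A$ with $-x_B$.

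The strong Markov property gives
$$h_\rho(y+z)\ge h_\rho(y)h_\rho(z).\tag{4}$$
Let $T^\delta$ be the first entry time into $[-\delta,\delta]$. By quasi-left-continuity, $T^\delta\uparrow T_0$ almost surely as $\delta\downarrow0$. Hence, for $\rho>0$,
$$E_y[e^{-\rho T^\delta}]\downarrow h_\rho(y).\tag{5}$$
This also holds for $\rho=\lambda_b=0$ when $X$ is not constant. In that case $e^{X_t}$ is a nonnegative supermartingale. It converges, and so $X_t\to-\infty$. Thus on $\{T_0=\infty\}$ we have $T^\delta=\infty$ for small $\delta$.

The left side of (5) is at least $h_\rho(y')$ whenever $|y'-y|\le\delta$. Therefore $h_\rho$ is upper semicontinuous whenever (5) holds.

**Proof of Lemma 1.** The function $f=-\ln h$ is subadditive and lower semicontinuous. Choose $y_n\downarrow0$ along which $f(y_n)/y_n$ tends to $L:=\liminf_{y\downarrow0}f(y)/y$. For $y>0$ and $k_n=\lceil y/y_n\rceil$,
$$f(y)\le\liminf f(k_ny_n)\le\liminf k_nf(y_n)=Ly.$$
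So $\phi_b$ exists and equals $\sup_{y>0}f(y)/y$, which is positive. The same holds for $\phi_a$ by symmetry.

Put $\gamma=1+\phi_a$. Since $E_0^a[e^{-(r+\lambda_a)T_y}]=e^yh(-y)$, we have $-\ln h(-y)/y\to\gamma$ as $y\downarrow0$, and
$$h(y)\ge e^{-\phi_by},\qquad h(-y)\ge e^{-\gamma y}\qquad(y>0).\tag{6}$$

*Part (a).* Let $\Pi_\varepsilon$ be the restriction of $\Pi$ to $\{|z|>\varepsilon\}$. Applying Taylor's formula to the smaller jumps gives, for $f\in C_b^2$,
$$(q-\mathcal L)f=-\frac{\sigma^2}2f''+d_\varepsilon f'+q_\varepsilon f-\int f''(\cdot+z)w_\varepsilon(z)\,dz-\int f(\cdot+z)\Pi_\varepsilon(dz).\tag{7}$$
Here $d_\varepsilon$ is a constant, $q_\varepsilon=q+\Pi_\varepsilon(\mathbb R)$, and $w_\varepsilon\ge0$ satisfies $\|w_\varepsilon\|_1=\frac12\int_{|z|\le\varepsilon}z^2\,\Pi(dz)$. This norm tends to zero with $\varepsilon$.

Suppose $\sigma>0$. Let $u_0$ be the $q_\varepsilon$-potential density of Brownian motion with variance $\sigma^2$ and drift $-d_\varepsilon$. It is a two-sided exponential whose derivative falls by $2/\sigma^2$ at zero. So $u_0''$ is a measure of total variation $4/\sigma^2$, whatever $\varepsilon$ is.

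Choose $\varepsilon$ so that $j=w_\varepsilon*u_0''$ has $\|j\|_1<1$. Applying (7) to $f(x)=e^{i\xi x}$ gives the Fourier identity $\hat U_q(1-\hat j)=\hat u_0(1+\hat\Pi_\varepsilon\hat U_q)$. Thus
$$U_q=u_0*(\delta_0+\Pi_\varepsilon*U_q)*\sum_{n\ge0}j^{*n}.$$
It follows that $U_q$ has a density $u$, and then that $u=u_0+u_0*J$ for some $J\in L^1$. The second term has the bounded continuous derivative $u_0'*J$.

By (F1), $h$ is therefore Lipschitz and continuously differentiable off zero, and $h'$ has one-sided limits at zero. Both indices are thus finite, and
$$h'(0+)=-\phi_b,\qquad h'(0-)=\gamma,\qquad\gamma+\phi_b=\frac{2}{\sigma^2u(0)}.\tag{8}$$

Conversely, suppose that $\sigma=0$ and both indices are finite. By (4) and (6), $\ln h$ is Lipschitz. By (F1), $U_q$ then has a bounded Lipschitz density $u$.

Take $f\in C_c^\infty$ with $f(0)=1$, and let $f_\delta(x)=f(x/\delta)$. Dynkin's formula gives $1=\int u\,(q-\mathcal L)f_\delta$. Substituting (7) and integrating the derivative terms once by parts yields
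$$1\le\big(|d_\varepsilon|\,\|u'\|_\infty+2q_\varepsilon\|u\|_\infty\big)\,\delta\|f\|_1+\|u'\|_\infty\|w_\varepsilon\|_1\|f'\|_1.$$
Letting $\delta\to0$ and then $\varepsilon\to0$ gives a contradiction.

*Part (b).* Between jumps, $X$ falls at speed $\Delta>0$, the difference between the two total arrival rates. Considering paths without jumps gives $h(y)\ge e^{-(q+\Pi(\mathbb R))y/\Delta}$ for $y>0$. So $\phi_b<\infty$, and $\phi_a=\infty$ by (a).

*Part (c).* By (1), the stated $\psi$ is the function in (F4). Under (O) it is convex and strictly increasing on $[0,\infty)$, so $X$ is not nondecreasing. Hence $\phi_b=\Phi(q)<\infty$.

If $\sigma=0$, then $\phi_a=\infty$ by (a). If $\sigma>0$, then (8) and (F4) give $1+\phi_a+\phi_b=2\psi'(\phi_b)/\sigma^2$. This rearranges to the stated formula, whose right side is positive under (O). ∎

**Lemma 3.** *Let $\phi_b<\infty$, and let $\rho>0$ or $\rho=\lambda_b$. Then $h_\rho$ is positive on $(0,\infty)$ and continuous off zero. Under (L), it is nonincreasing on $(0,\infty)$.*

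**Proof.** Positivity follows from (6). By (F1), all the measures $U_\beta$, $\beta>0$, therefore have densities. Hence the function
$$y\mapsto\beta\int h_\rho(y+z)\,U_{\rho+\beta}(dz)$$
is continuous. It is the expected discount factor at the first visit to zero after an independent exponential time of rate $\beta$. So it is at most $h_\rho(y)$, and it tends to $h_\rho(y)$ as $\beta\to\infty$ if $y\ne0$. Thus $h_\rho$ is lower semicontinuous off zero. Upper semicontinuity was shown above.

Now assume (L) and $\rho>0$. Since $h>0$ on $(0,\infty)$, $X$ is neither compound Poisson nor nondecreasing. Mixtures of log-convex functions are log-convex, so by (F2) and (F3), $-I_\rho$ has a nonincreasing density $f$ on $(0,\infty)$.

By (F2), the density of $\rho U_\rho$ at $-y<0$ is $E[f(y+M_\rho)]$, which is nonincreasing in $y$. By (F1) and continuity, so is $h_\rho(y)$. The case $\rho=0$ follows by monotone convergence. ∎

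**Proof of Lemma 2.** On $(-\kappa,\kappa)$, define
$$R_A=\frac{g_A'}{g_A}=\frac1{1-e^{-x-\kappa}},\qquad R_B=-\frac{g_B'}{g_B}=\frac1{e^{\kappa-x}-1}.$$
Both are strictly convex. Moreover, $R_A(x)\ge\gamma$ if and only if $x\le x_A$, and $R_B(x)\ge\phi_b$ if and only if $x\ge x_B$.

If $\gamma<\infty$, then $e^{-\gamma x}g_A(x)$ is strictly increasing on $(-\infty,x_A]$. If $\phi_b<\infty$, put $G_i(x)=e^{\phi_bx}g_i(x)$. Then $G_B$ is strictly decreasing on $[x_B,\infty)$.

Since $W_i\ge0$, every equilibrium lies in $[-\kappa,\kappa]$. It is nonempty, because $S=\emptyset$ gives $W_i=0$, and then both factions support the project on $[-\kappa,\kappa]$.

*Parts (a) and (b).* Let $S=\{s\}$ with $|s|\le\kappa$, so that $W_i(x)=h(x-s)g_i(s)$. Both factions support the project at $s$. Faction $B$ also supports it below $s$, and faction $A$ above $s$. So $S$ is an equilibrium if and only if
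$$g_A(x)<h(x-s)g_A(s)\quad\text{for all }x<s,\tag{9}$$
and the symmetric condition holds for $B$.

If $s=-\kappa$, then (9) holds and $s\le x_A$. If $-\kappa<s\le x_A$, then (6) gives
$$g_A(x)<e^{-\gamma(s-x)}g_A(s)\le h(x-s)g_A(s),$$
so (9) holds again.

Conversely, suppose $s>-\kappa$ and (9) holds, even weakly, for $x$ just below $s$. Taking logarithms and letting $x\uparrow s$ gives $g_A'(s)/g_A(s)\ge\gamma$, that is, $s\le x_A$.

So (9) is equivalent to $s\le x_A$, and the condition for $B$ is equivalent to $s\ge x_B$. This proves (b) and identifies the singleton equilibria in (a).

Now suppose that an equilibrium contains two points $x<y$, with midpoint $z$. I claim that $z>x_A$. This is immediate if $\gamma=\infty$. Otherwise, $A$'s support at $x$ gives $g_A(x)\ge e^{-\gamma(y-x)}g_A(y)>0$. The average of $R_A$ over $(x,y)$ is then at most $\gamma$, and strict convexity gives $R_A(z)<\gamma$, proving the claim. Symmetrically, $z<x_B$. Hence $c<\bar c$, which completes (a).

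*Part (c).* By (F4) and (F2),
$$E[e^{I_q}]=\frac{\phi_b}{1+\phi_b},\qquad E[e^{M_q}]\,E[e^{I_q}]=\frac{q}{r+\lambda_a}.$$
So by (F5), whatever $S$ is, $B$ supports the project on $(-\infty,x_B]$ and $A$ supports it on $[\underline x,\infty)$. This proves the inclusion.

For existence, note that $x_B>x_A\ge-\kappa$. Define
$$\hat g(x)=\begin{cases}g_A(x)^+,&x\le x_B,\\ e^{-\phi_b(x-x_B)}g_A(x_B),&x>x_B.\end{cases}$$
This function is bounded and uniformly continuous. So $V(x)=\sup_\tau E_x[e^{-q\tau}\hat g(X_\tau)]$ is continuous, and the first entry into $\{V=\hat g\}$ is optimal (Peskir and Shiryaev, 2006, Corollary 2.9).

Let $S=\{x\in[-\kappa,x_B]:V(x)=g_A(x)\}$. This set is closed and contains $x_B$, where $\hat g$ is largest. The optimal rule stops in $S$, or at a point with zero reward, or above $x_B$. In the last case, waiting for $x_B$ gives the same reward by (F4). Hence $W_A=V$.

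On $(-\infty,x_B]$, therefore, both factions support the project exactly on $S$. Above $x_B$, faction $B$ strictly prefers to wait for $x_B$, because $G_B$ is decreasing there. Thus $S$ is an equilibrium.

Finally, let $S$ be any equilibrium, and let $s=\max S$. If $s<x_B$, then $W_A\le g_A(s)<g_A(x_B)$. Both factions would then support the project at $x_B$, a contradiction.

Suppose $s>x_B$, and take $x\in[x_B,s)$. From $g_B(s)\ge W_B(s)\ge h(s-x)W_B(x)$ we get
$$W_B(x)\le e^{-\phi_bx}G_B(s)<g_B(x).$$
Since $W_B\ge g_B$ on $S$, it follows that $x\notin S$, although $B$ supports the project at $x$. Hence
$$g_A<W_A\quad\text{on }[x_B,s).\tag{10}$$

By (b), $S\ne\{s\}$. Let $y=\max(S\setminus\{s\})$, so that $y<x_B$. Because $W_A=g_A$ on $S$, the value $W_A$ is attained at the first entry into $S$. Starting from $[y,s]$, that entry occurs at $y$ or at $s$, since there are no downward jumps.

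Put $H(t)=e^{-\phi_bt}h(-t)$, which is less than one for $t>0$. Define $\beta,\beta'$ by
$$\beta+\beta'=G_A(s),\qquad\beta+\beta'H(s-y)=G_A(y).$$
Both are nonnegative, because $H(s-y)G_A(s)\le G_A(y)<G_A(s)$. The first of these inequalities follows from $A$'s support at $y$.

The function $F(x)=\beta e^{-\phi_by}h(x-y)+\beta'e^{-\phi_bs}h(x-s)$ equals $g_A$ at $y$ and at $s$. By the strong Markov property, $F(x)=E_x[e^{-qT}F(X_T)]$ for $T=T_y\wedge T_s$. So $W_A=F$ on $[y,s]$, that is,
$$e^{\phi_b(s-t)}W_A(s-t)=\beta+\beta'H(t)\qquad(0\le t\le s-y).$$

Choose an integer $N\ge2$ such that $t=(s-y)/N\le s-x_B$. By (4), $H(t)^N\le H(Nt)$. Then (10) and Jensen's inequality give
$$G_A(s-t)^N<\big(\beta+\beta'H(t)\big)^N\le(\beta+\beta')^{N-1}\big(\beta+\beta'H(Nt)\big)=G_A(s)^{N-1}G_A(y).$$
But $s-t=\frac{N-1}Ns+\frac1Ny$, and $G_A$ is log-concave on $[-\kappa,\infty)$. This is a contradiction, so $s=x_B$. ∎

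**Proof of Proposition 1.** Steps 1–3 use only $\phi_b<\infty$. Their symmetric versions are therefore available whenever $\phi_a<\infty$.

*Step 1: existence and representation.* Let $Kf(x)=\mu\int f(x+y)U_{q+\mu}(dy)$ be the discounted expectation of $f$ at the next meeting. The operator $K$ is a contraction. By (F1), it maps bounded Borel functions to continuous ones.

For closed $Z\subseteq[-\kappa,\kappa]$, let $V_i^Z$ be the unique bounded solution of
$$V=K\big(V+\mathbf 1_Z(g_i-V)^+\big).$$
It is nonnegative, continuous, and increasing in $Z$. So $\Gamma_i(Z)=\{x\in[-\kappa,\kappa]:g_i(x)\ge V_i^Z(x)\}$ is closed and decreasing in $Z$.

By Tarski's theorem, the increasing map $\Gamma_A\circ\Gamma_B$ has a fixed point $S_A$ in the complete lattice of closed subsets of $[-\kappa,\kappa]$. Put $S_B=\Gamma_B(S_A)$ and $S=S_A\cap S_B$. The functions $V_A^{S_B}$ and $V_B^{S_A}$ then solve, for $i=A$ and $i=B$ respectively,
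$$V=K\big(V+\mathbf 1_S(g_i-V)\big).\tag{11}$$
The unique bounded solution of (11) is $C_i$. So $S$ is a $\mu$-equilibrium.

Now take any $\mu$-equilibrium $S$, and let $D_i=g_i-C_i$. Iterating (11), and using (F1) and the fact that $\sum_{n\ge1}K^n$ has kernel $\mu U_q$, we obtain
$$C_i(x)=\int h(x-y)\,m_i(dy),\qquad m_i(dy):=\mu\omega_q\mathbf 1_S(y)D_i(y)\,dy\ge0.\tag{12}$$

The functions $D_i$ are continuous, so $S$ is compact. It has positive measure, since otherwise $C_i=0$ and $S=[-\kappa,\kappa]$. Let $l=\min S$ and $s=\max S$.

Since $s$ is $A$'s best point in $S$ and $q>0$, we have $D_A(s)>0$. Maximality of $s$ then forces $B$ to be indifferent there. Together with the same argument at $l$, this gives
$$D_B(s)=0,\qquad D_A(l)=0.\tag{13}$$

*Step 2: the factions cannot both gain much from immediate approval.* By (4), (6) and (12),
$$C_i(x-y)\le e^{\phi_by}C_i(x)\quad(y\ge0),\qquad\int e^{-\phi_b(s-y)}m_i(dy)\le g_i(s).\tag{14}$$
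In particular, the total masses $|m_i|$ are bounded uniformly in $\mu$.

On $S$ we have $0\le C_i\le g_i$. So by (14) there is a constant $L$, independent of $\mu$, such that
$$D_i(x-y)\ge D_i(x)-Ly\qquad(x\in S,\ 0\le y\le1).$$
Take $L$ to exceed both $g_i$ on $[-\kappa,\kappa]$.

If $\min\{D_A(x),D_B(x)\}=\varepsilon>0$, then $[x-\varepsilon/L,x]\subseteq S$, and so $|m_i|\ge\mu\omega_q\varepsilon^2/(2L)$. Hence there are numbers $\varepsilon_n=O(\mu_n^{-1/2})$ such that the equilibria $S_n$ satisfy
$$\min\{D_A^n,D_B^n\}\le\varepsilon_n\quad\text{everywhere}.\tag{15}$$

From here on, $l_n$ and $s_n$ denote the endpoints of $S_n$. Pass to a subsequence along which they converge, to $l$ and $s$. It suffices to show that $l=s=x^*$. By (13) and (14),
$$D_B^n(x)\ge e^{-\phi_bx}\big[G_B(x)-G_B(s_n)\big]\qquad(x\le s_n).\tag{16}$$

*Step 3: if $s>x_B$ and $l\ge x_B$, then $s\le x_A$.* We may assume that $s>-\kappa$. Fix $z\in(x_B,s)$. By (16), there is $\delta>0$ such that $D_B^n\ge\delta$ on $[x_B-\delta,z]$ for large $n$. By (15), $D_A^n\le\varepsilon_n$ on this interval for large $n$. The interval eventually contains $S_n\cap(-\infty,z]$, so
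$$m_A^n((-\infty,z])\le\varepsilon_n|m_B^n|/\delta\to0.$$

Since $z$ is arbitrary, a subsequence of $m_A^n$ converges weakly to a point mass at $s$. By (14), its size is at most $g_A(s)$. For $x\in(x_B,s)$, equation (12) and continuity of $h$ off zero now give
$$g_A(x)\le\lim_nC_A^n(x)\le h(x-s)g_A(s).$$
As in the argument following (9), this implies $s\le x_A$.

*Step 4: $l=s$.* Suppose $l<s$. Since $x_B\le x_A$, at least one of the inequalities $s>x_B$ and $l<x_A$ holds.

If only the first holds, then $l\ge x_A\ge x_B$. Step 3 gives $s\le x_A\le l$, a contradiction. The second inequality forces $\phi_a<\infty$, so by symmetry it cannot hold alone either.

If both hold, choose $x\in[x_B,x_A]\cap(l,s)$. By (16), $\liminf D_B^n(x)>0$. By its symmetric version, $\liminf D_A^n(x)>0$. This contradicts (15).

*Step 5: $s=x^*$.* Suppose $\sigma=0$. Then $x_B\le x_A=-\kappa$, and Step 3 rules out $s>-\kappa$. So $s=-\kappa=x^*$, and $\{x^*\}$ is an equilibrium by Lemma 2.

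Suppose $\sigma>0$. Then $h$ is Lipschitz, so (12), (13) and Step 4 give $|m_i^n|\to g_i(s)$ for both $i$.

The function $(D_A^n)^+(D_B^n)^+$ is Lipschitz and has compact support. It equals $D_A^nD_B^n$ on $S_n$ and zero elsewhere. Its derivative is therefore $\mathbf 1_{S_n}(D_A^nD_B^n)'$ almost everywhere, and this integrates to zero. Multiplying by $\mu_n\omega_q$ gives
$$\int(D_A^n)'\,dm_B^n+\int(D_B^n)'\,dm_A^n=0.$$
By (12), this is the identity
$$\int g_A'\,dm_B^n+\int g_B'\,dm_A^n=\iint\big[h'(x-y)+h'(y-x)\big]\,m_A^n(dx)\,m_B^n(dy).$$

The measures have no atoms, and their supports shrink to $s$. By (8), the bracket converges to $\gamma-\phi_b$ uniformly over $x\ne y$ in $S_n$. Hence
$$(g_Ag_B)'(s)=(1+\phi_a-\phi_b)\,g_A(s)g_B(s).\tag{17}$$

Now $g_A(x)g_B(x)=2c(1-c)e^x(\cosh\kappa-\cosh x)$. So (17) reads $-\sinh s=(\phi_a-\phi_b)(\cosh\kappa-\cosh s)$. In terms of the belief $p$ with log-odds $s$, this is
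$$c(1-c)(1-2p)=(\phi_a-\phi_b)(p-c)(1-c-p).$$
Its only root in $[c,1-c]$ is $p^*$, which is interior.

Equation (17) also says that $R_A(x^*)-\gamma=R_B(x^*)-\phi_b$. If both sides were negative, we would have $x_A<x^*<x_B$, contrary to $c\ge\bar c$. So $x_B\le x^*\le x_A$, and $\{x^*\}$ is an equilibrium by Lemma 2.

*Step 6: approval probabilities.* Let $\tau_n$ be the first meeting at which $X\in S_n$. By (13),
$$g_B(s_n)=C_B^n(s_n)\le g_B(l_n)E_{s_n}[e^{-q\tau_n}].$$
Since $x^*\le0$, we have $g_B(x^*)>0$. Hence $E_{s_n}[e^{-q\tau_n}]\to1$.

For each $\delta>0$ and all large $n$,
$$h_{\lambda_b}(x_0-s_n)\,E_{s_n}[e^{-q\tau_n}]\le E_{x_0}[e^{-\lambda_b\tau_n}]\le E_{x_0-x^*}[e^{-\lambda_bT^\delta}].$$
The lower bound considers only meetings after the first visit to $s_n$. The upper bound uses $S_n\subseteq[x^*-\delta,x^*+\delta]$.

If $x_0\ne x^*$, then Lemma 3 and (5) show that the middle term tends to $h_{\lambda_b}(x_0-x^*)$. Since $X_{\tau_n}\to x^*$ uniformly on $\{\tau_n<\infty\}$, the result follows from (2). ∎

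**Proof of Proposition 2.** For $c\ge\bar c$, formula (2) gives
$$Q(c)=\frac{1-p_0}{1-p^*}\,h_{\lambda_b}(x_0-x^*).\tag{18}$$
Under (O), the same formula holds in every equilibrium when $c<\bar c$ and $p_0>p^*$. Indeed, by Lemma 2(c) and the absence of downward jumps, $X$ first enters $S$ at $x_B$. The function $h_{\lambda_b}$ does not depend on $c$.

*Part (a).* Here $p^*=\frac12$ for all $c\ge\bar c$, so (18) is constant in $c$.

*Part (b).* Put $w=\frac12-c$. Then $\frac12-p^*=\sqrt{w^2+v^2}-v$. This is strictly increasing in $w$, nonincreasing in $v$, and lies in $(0,w]$. As $c$ rises, $w$ falls to zero and $v$ does not fall. So $p^*$ increases strictly and continuously to $\frac12$.

When $p^*<p_0$, the inequality $h_{\lambda_b}\ge h$ and (6) give
$$\frac{1-p_0}{1-p^*}\,e^{-\phi_b(x_0-x^*)}\le Q\le\frac{1-p_0}{1-p^*}<1.$$
If $p_0\le\frac12$, raising the cost brings $p^*$ arbitrarily close to $p_0$ from below. The lower bound then tends to one.

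*Part (c).* By Lemma 3, $h_{\lambda_b}$ is positive and nonincreasing on $(0,\infty)$. So (18) is strictly increasing in $p^*$ for $p^*<p_0$. The claim follows from (b).

*Part (d).* Condition (O) implies (L), and by Lemma 1 it implies $\phi_a>\phi_b$. So (c) applies.

For $c\le\bar c$ we have $x^*=x_B$. At $c=\bar c$ this follows from Lemma 2(a) and Proposition 1, because then $x_A=x_B$. Since $x_B$ is strictly decreasing in $c$, so is (18) while $p^*<p_0$.

If $c<\bar c$ and $\underline x\le x_0\le x_B$, approval is immediate by Lemma 2(c). Finally, suppose $\frac12\le p_0\le p^*$. Then $c<\bar c$ by (b), and $\lambda_a\ge\lambda_b$ gives $\underline x\le-x_B\le0\le x_0\le x_B$. ∎

**Proof of Corollary 1.** Condition (O) holds, and Lemma 1 gives the formula for $v$. On $(0,\bar c]$, the belief $p^*$ decreases strictly and continuously from one to $p^*(\bar c)<\frac12$. On $[\bar c,\frac12)$ it stays below $\frac12$. Let $c_0$ solve $p^*(c_0)=p_0$, and apply Proposition 2(d). ∎

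## References

Anesi, V. and M. Safronov (2023). Deciding when to decide: collective deliberation and obstruction. *International Economic Review* 64.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Binmore, K., A. Rubinstein and A. Wolinsky (1986). The Nash bargaining solution in economic modelling. *RAND Journal of Economics* 17.

Chan, J., A. Lizzeri, W. Suen and L. Yariv (2018). Deliberating collective decisions. *Review of Economic Studies* 85.

Cohen, A. and E. Solan (2013). Bandit problems with Lévy processes. *Mathematics of Operations Research* 38.

Compte, O. and P. Jehiel (2010). Bargaining and majority rules: a collective search perspective. *Journal of Political Economy* 118.

Doney, R. A. and A. E. Kyprianou (2006). Overshoots and undershoots of Lévy processes. *Annals of Applied Probability* 16.

Dupuis, P. and H. Wang (2002). Optimal stopping with random intervention times. *Advances in Applied Probability* 34.

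Fernandez, R. and D. Rodrik (1991). Resistance to reform: status quo bias in the presence of individual-specific uncertainty. *American Economic Review* 81.

Ginzburg, B. (2024). Voting behind the veil of ignorance. arXiv:2411.06998.

Ginzburg, B. and J.-A. Guerra (2019). When collective ignorance is bliss: theory and experiment on voting for learning. *Journal of Public Economics* 169.

Kyprianou, A. E. (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer.

Lin, Y.-S. and Y.-C. Yao (2019). One-sided solutions for optimal stopping problems with logconcave reward functions. *Advances in Applied Probability* 51.

Mamer, J. W. (1987). Monotone stopping games. *Journal of Applied Probability* 24.

Millar, P. W. (1973). Exit properties of stochastic processes with stationary independent increments. *Transactions of the American Mathematical Society* 178.

Mordecki, E. (2002). Optimal stopping and perpetual options for Lévy processes. *Finance and Stochastics* 6.

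Peskir, G. and A. Shiryaev (2006). *Optimal Stopping and Free-Boundary Problems*. Birkhäuser.

Rogers, L. C. G. (1984). A new identity for real Lévy processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 20.

Schilling, R., R. Song and Z. Vondraček (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Strulovici, B. (2010). Learning while voting: determinants of collective experimentation. *Econometrica* 78.

Wilson, C. A. (2001). Mediation and the Nash bargaining solution. *Review of Economic Design* 6.

Zhou, Y. (2023). Collective sampling: an ex ante perspective. arXiv:2311.05758.
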